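# The (1/3)rd Rule for FastICA on Large Noisy, Underdetermined, and Convolutive Mixtures with Same-Sign Kurtoses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas, Yuan, and Oja showed that, on noiseless square mixtures, each iteration of randomly initialized single-unit FastICA with kurtosis contrast asymptotically divides the average error by three. We study $m$-source mixtures with any number of sensors and any Gaussian noise, where the contrast can have spurious local maxima. We assume infinite data, kurtoses of one sign, and that polynomially many uncorrelated outputs can have normalized kurtosis bounded away from zero. Let $K_n$ be the largest kurtosis that $n$ uncorrelated outputs can all attain. We prove that, for large $m$, the algorithm selects a level $K_n$ for which $K_n\log n$ is nearly maximal. If this level $K_*$ is asymptotically unique, the average kurtosis at iteration $t$ is $K_*-(1/3)^t\max_n K_n\log n+o(1)$ for $\log_3\log m+C\le t\le 2\log_3\log m$. No incoherence, rank, or shift-invariance condition is needed.

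## 1 Introduction

The global theory of the FastICA algorithm [1] rests on a closed-form solution of its update, which is available when the sources can be separated perfectly. Noise, too few sensors, or a finite filter length generally destroys this solution. Consider the general real prewhitened mixture

$$z=\sum_{j=1}^m s_jh_j+z_0\in\mathbb R^d,\qquad E\{zz^T\}=I. \tag{1}$$

The $s_j$ are independent, zero-mean, unit-variance sources, and $z_0$ is independent zero-mean Gaussian noise, possibly absent. We assume that the kurtoses $\kappa_j$ have one sign and do not all vanish. Put $a_j=(|\kappa_j|/\max_i|\kappa_i|)^{1/4}h_j$, so that $\sum_ja_ja_j^T\preceq I$, and define

$$f(w)=\sum_j\langle a_j,w\rangle^4,\qquad F(w)=\sum_j\langle a_j,w\rangle^3a_j. \tag{2}$$

For a unit vector $w$, $f(w)$ is the absolute kurtosis of $w^Tz$ in units of $\max_i|\kappa_i|$. With infinite data, the single-unit update is $w_{t+1}=\pm F(w_t)/|F(w_t)|$.

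For noiseless square mixtures, Douglas [2] observed that the average inter-channel interference (ICI) falls by a factor of three per iteration. Douglas, Yuan, and Oja [3] proved this "(1/3)rd Rule" for every fixed $m$ as $t\to\infty$. For the model (1), one must first ask where a randomly started iteration goes, and then how quickly.

Earlier work gives partial answers. The contrast never decreases along the iteration [4]. The stationary points of the related super-exponential equalizer [5] have been characterized for noisy, undermodeled channels [6]. Constant modulus receivers have been located near Wiener receivers [7], and descent finds them from sufficiently good initial points [8].

The update is also a tensor power method. For random third-order tensors, convergence is known from a random start when $m=o(d)$ [9], and from an SVD-based start when $m=O(d)$ [10]. For random fourth-order tensors with $m\asymp d^c$, $3/2<c<2$, a random start needs polynomially many steps [11]. These tensor results concern nearly orthogonal components.

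In this paper, we answer both questions for large same-sign mixtures of any geometry, provided that polynomially many uncorrelated outputs can have kurtosis bounded away from zero. A variational formula identifies the level that the algorithm reaches in $O(\log\log m)$ iterations. When this level is asymptotically unique, it is approached according to the (1/3)rd Rule, with an explicit constant. Since zero ICI is generally unattainable in (1), we measure performance by $f$.

## 2 Average Behavior of the FastICA Algorithm for a Noiseless Square Mixture

The mechanism is easiest to see when the $a_j$ are the coordinate vectors. As in [3], take $w_0$ proportional to a standard Gaussian vector $g$. The fraction of the output power due to source $j$ at iteration $t$ is

$$p_j=g_j^{2\cdot3^t}\Big/\sum_ig_i^{2\cdot3^t},$$

and $f(w_t)=\sum_jp_j^2$. Since $g_j\,\partial p_j/\partial g_j=2\cdot3^tp_j(1-p_j)$, Gaussian integration by parts gives

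$$E\{f(w_t)\}=1-\left(\frac13\right)^tE\Big\{\sum_jp_j\,\frac{g_j^2-1}{2}\Big\}. \tag{3}$$

Once the power is carried by the largest $g_j^2$, which are near $2\log m$, the last expectation is near $\log m$. This calculation is familiar from the random energy model of spin glasses [12, 13].

In a general mixture, the coordinates interact. We shall show that the iterate nevertheless splits into well-separated clusters of sources, and that the clusters compete as the coordinates do in (3).

## 3 Average Behavior of the FastICA Algorithm for General Mixtures

Uncorrelated outputs correspond to orthogonal weight vectors. Define

$$K_n=\max_{u_1,\dots,u_n\ \text{orthonormal}}\ \min_i f(u_i),\qquad G=\max_{1\le n\le d}K_n\log n. \tag{4}$$

Let $K_*$ be the value of $K_n$ at a maximizing $n$. The set of nearly optimal levels and its spread are

$$\mathcal K=\{K_n:\ K_n\log n\ge G-(\log m)^{0.96}\},\qquad \omega=\max\mathcal K-\min\mathcal K. \tag{5}$$

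The following theorem is proved in the Appendix.

**Theorem 1:** *For every $g_0>0$ there is a constant $C$ with the following property. Let (1) have $m\ge3$ sources with kurtoses of one sign, and suppose that $G\ge g_0\log m$. Run single-unit FastICA with kurtosis contrast and infinite data from a uniformly distributed unit vector. Then, for $\log_3\log m+C\le t\le2\log_3\log m$,*

$$\left|E\{f(w_t)\}-K_*+G\left(\frac13\right)^t\right|\le C\left(\omega+(\log m)^{-1/100}\right), \tag{6}$$

$$E\{\operatorname{dist}(f(w_t),\mathcal K)\}\le C\left(G\left(\frac13\right)^t+(\log m)^{-1/100}\right). \tag{7}$$

The constant does not otherwise depend on the number of sensors, the noise covariance, or the mixing vectors.

Eqn. (7) says that the algorithm maximizes the product of the quality of a solution and the logarithm of the number of uncorrelated solutions of that quality. Local maxima at other levels, however numerous, are missed with probability tending to one.

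Eqn. (6) says that the value $G$ of the same optimization is the constant in the (1/3)rd Rule. When $\omega\to0$, it also shows that the number of iterations needed to bring the average kurtosis within a small fixed tolerance of $K_*$ is $\log_3\log m+O(1)$. Beyond the stated range of $t$, monotonicity preserves the lower bound on $f(w_t)$, but we claim no upper bound in general.

## 4 An Explicit Expression for the Average Kurtosis in a Particular Situation

The result is simplest when the best output has many nearly equivalent copies.

**Theorem 2:** *Consider a sequence of mixtures (1) with kurtoses of one sign and $m\to\infty$. Suppose that $K_1\to K>0$ and that $K_n\to K$ for some $n=m^{1-o(1)}$. Then, for the algorithm of Theorem 1, uniformly over all $t\ge\log_3\log m+C(K)$,*

$$E\{f(w_t)\}=K\left[1-\left(\frac13\right)^t\log m\right]+o(1). \tag{8}$$

**Proof:** Orthonormal vectors satisfy $\sum_if(u_i)\le m$, so $nK_n\le m$. Thus $K_n\log n\le K_n\log m+1$ for all $n$. The hypotheses now give $G=(K+o(1))\log m$, and every element of $\mathcal K$ is $K+o(1)$. Theorem 1 proves (8) up to $T=\lfloor2\log_3\log m\rfloor$. For $t>T$, use $f(w_T)\le f(w_t)\le K_1$. ∎

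## 5 Examples

The error in Theorem 1 decays too slowly to certify practical problem sizes. We give analytical examples and report no simulations.

*Convolutive mixtures.* Let finitely many independent i.i.d. source sequences, with kurtoses of one sign, pass through a fixed FIR channel with white Gaussian noise. Stacking and whitening $L$ snapshots gives (1) with $m\asymp L$. Let $K>0$ be the supremum of $f$ over all finite filters. A fixed nearly optimal filter has order $L$ shifts with independent outputs. Hence (8) holds as $L\to\infty$, whatever the rank or zeros of the channel.

*Overcomplete mixtures.* Suppose that $|a_j|^2\to\alpha>0$ uniformly and $\max_{i\ne j}|\langle a_i,a_j\rangle|\to0$. For a unit vector $w$ and fixed $u>0$, the coefficients $\langle a_j,w\rangle$ exceeding $u$ in modulus have squared sum at most $\alpha+o(1)$. Thus $K_1\le\alpha^2+u^2+o(1)$. The paving theorem quoted in A.2 gives $K_n\to\alpha^2$ for some $n=m^{1-o(1)}$, so (8) holds with $K=\alpha^2$.

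*Selection of a mixed output.* With equal kurtoses, give $m^\gamma$ sources their own sensors and observe the others only as sums of disjoint pairs. Then $K_n=1$ for $n\le m^\gamma$, and $1/2\le K_n\le1/2+m^\gamma/n$ otherwise. The selected level tends to $1$ if $\gamma>1/2$ and to $1/2$ if $\gamma<1/2$.

*Mixed signs.* Place four sources with kurtoses $(-1)^k$ at the angles $k\pi/4$, $0\le k\le3$, in a plane. The output kurtosis at angle $\phi$ is proportional to $\cos4\phi$, and FastICA maps $\phi$ to $-3\phi$. In a direct sum of such planes, every angle stays uniform and independent of the radii. The average absolute kurtosis never exceeds $2/\pi$ times its maximum. The sign assumption therefore cannot simply be dropped.

## 6 Conclusions

Under the hypotheses of Theorem 1, the maximization of $K_n\log n$ determines the kurtosis level that FastICA selects. When that level is asymptotically unique, it also determines the constant in the (1/3)rd Rule. Finite data, multiple units, and sharper error terms remain to be treated.

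## Appendix: Proof of Theorem 1

### A.1 Notation and Elementary Inequalities

Positive constants $C,c$ and implied constants depend only on $g_0$. We may assume that $m$ is large. Set

$$\ell=\log m,\quad\theta=\ell^{-1/10},\quad\delta=\theta^{1/5},\quad\varepsilon=e^{-(\log\ell)^2},$$
$$T=\lfloor2\log_3\ell\rfloor,\quad n_0=\lceil4\theta^{-2}\rceil,\quad R=n_0(2T+3).$$

Note that $\varepsilon$ is smaller than every power of $1/\ell$.

Let $A$ have rows $a_j^T$ and let $P=AA^T$. Then $\|A\|\le1$ and $\sum_jP_{ij}^2\le1$. We call source indices *sites*, and write $i\sim j$ if $i=j$ or $|P_{ij}|>\varepsilon$. Let $N(k,r)$ be the ball of radius $r$ in this graph, and put $N_k=N(k,R)$. A ball of radius $3R$ has at most $D=(1+\varepsilon^{-2})^{3R}$ sites, and $n_0\log D=o(\sqrt\ell)$.

For a set $S$ of sites, let $f_S$ and $F_S$ be the sums (2) restricted to $S$. Define

$$B_S(y)=\sum_{j\in S}\langle a_j,y\rangle^2a_ja_j^T,\qquad\lambda(S)=\max_{|w|=1}f_S(w),$$
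$$q_S(y)=f_S(y)^{1/4}/|y|,\qquad\nu_S(y)=q_S(y)^2|y|.$$

The function $\nu_S$ is 3-Lipschitz, and $|q_S(y)-q_S(y')|\le2|y-y'|/\max(|y|,|y'|)$.

If $y'=F_S(y)\ne0$, then $f_S(y)=\langle y,y'\rangle$, and Hölder's inequality gives $|y'|^2\le f_S(y)^{3/4}f_S(y')^{1/4}$. Hence

$$q_S(y)^4|y|^3\le|y'|\le q_S(y)^3q_S(y')|y|^3,\qquad\nu_S(y')\ge\frac{|y'|^3}{f_S(y)^{3/2}}\ge\nu_S(y)^3. \tag{9}$$

In particular $q_S(y')\ge q_S(y)$, which is the monotonicity of [4].

If $\lambda(S)\le\lambda\le1$, $|w|=1$, and $f_S(w)\ge\lambda-\eta$, then

$$|F_S(w)-\lambda w|\le\sqrt{2\eta},\qquad v^TB_S(w)v\le\lambda/3+\sqrt\eta\quad(v\perp w,\ |v|=1). \tag{10}$$

The first bound follows from $|F_S(w)|\le\lambda$. For the second, expand $f_S(w+sv)+f_S(w-sv)\le2\lambda(1+s^2)^2$ with $s^2=\sqrt\eta$.

Suppose that $I$ is a union of pairwise nonadjacent sets $I_\alpha$, that $|h|\le2$, and that $f_I(h)>0$. Then $f_I(h)^2\le|h|^2|F_I(h)|^2$, and the cross terms between different $I_\alpha$ in $|F_I(h)|^2$ total at most $\varepsilon f_I(h)|h|^2$. Thus

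$$\max_\alpha\frac{|F_{I_\alpha}(h)|^2}{f_{I_\alpha}(h)}\ge\frac{f_I(h)}{|h|^2}-4\varepsilon. \tag{11}$$

For $x\in\mathbb R^d$, put $x_0=x$, $x_{t+1}=F(x_t)$, and $c_t=Ax_t$. The algorithm corresponds to $x=\xi$, where $\xi\sim\mathcal N(0,I/(2\ell))$. By Gaussian concentration [14], a $\Lambda$-Lipschitz function of $\xi$ is within $3\Lambda$ of its mean except with probability $2m^{-9}$.

**Lemma 1:** *Let $Y$ be a real, odd, $\Lambda$-Lipschitz function on a set $\Omega=-\Omega$. Except with probability $2m^{-9}$, $|Y(x)|\le4\Lambda$ for all $x\in\Omega$ with $|x-\xi|\le1$.*

**Proof:** Extend $Y$ to a $\Lambda$-Lipschitz function on $\mathbb R^d$ and take its odd part. This has mean zero, so concentration applies. ∎

### A.2 A Local Description of $G$

Let $\lambda_k=\lambda(N_k)$, attained at the unit vector $v_k$. Define

$$m^{\gamma_k}=\#\{i:\lambda_i\ge\lambda_k\},\qquad\Gamma=\max_k\gamma_k\lambda_k.$$

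Ordering the sites by $\lambda_k$ gives $\sum_km^{-\gamma_k}\le1+\ell$.

We use the paving theorem [15]: for $0<\eta<1$, the indices of a symmetric matrix $M$ with zero diagonal can be split into $O(\eta^{-4})$ classes whose principal submatrices have norm at most $\eta\|M\|$.

**Lemma 2:** *We have $|\Gamma-G/\ell|\le C\theta$. If $\lambda_k\ge\Gamma/2$, there is an $n$ with $\log n\ge\gamma_k\ell-\sqrt\ell$ and $K_n\ge\lambda_k-C\theta$.*

**Proof:** Take an orthonormal family of size $n$ attaining $G$. As $G\le K_*\ell+1$, we have $K_*\ge c$. For each member $u$, the set $I=\{j:|\langle a_j,u\rangle|\ge\theta\}$ has at most $\theta^{-2}$ sites, and $f_I(u)\ge K_*-\theta^2$. By (9) and (11), some connected component $I_\alpha$ has $\lambda(I_\alpha)\ge K_*-2\theta^2$. Its sites satisfy $\lambda_k\ge K_*-2\theta^2$.

Each site lies in $I$ for at most $\theta^{-2}$ members, so there are at least $n\theta^2$ such sites. Therefore $\Gamma\ge G/\ell-C\theta\ge g_0/2$.

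Now let $\lambda_k\ge\Gamma/2$. Choose at least $m^{\gamma_k}/D$ sites $i$ with $\lambda_i\ge\lambda_k$ and mutual distances exceeding $2R+1$. Each $v_i=F_{N_i}(v_i)/\lambda_i$ is $A^T$ times a vector supported in $N_i$ with $\ell^1$ norm at most $C$. The Gram matrix of these $v_i$ thus has norm at most $C$ and off-diagonal entries $O(\varepsilon)$.

By paving, a fraction $c\theta^4$ of them has Gram matrix within $C\theta$ of the identity. Symmetric orthogonalization moves each of these by at most $C\theta$. This proves the second assertion. Applying it to a site attaining $\Gamma$ gives $G/\ell\ge\Gamma-C\theta$. ∎

### A.3 The Initial Vector

For $I\subset N(k,3R)$ with $|I|\le n_0$, let $\Pi_{k,I}$ project onto the span of $v_k$ and $\{a_j:j\in I\}$. Put

$$e_k(x)=\max_I|\Pi_{k,I}x|^2,\quad J_0=\{j:|c_{0,j}|>\theta\},\quad W_{ik}=\min\Big(\varepsilon^2,\sum_{j\in N(k,T)}P_{ij}^2\Big).$$

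Call $x$ *admissible* if the following hold.

- (a) $e_k(x)\le\gamma_k+3\theta$ for all $k$.
- (b) For some site $k$, some $\gamma\le1$ with $\gamma\lambda_k\ge\Gamma$, and one choice of sign, $|\Pi_{k,I}x\mp\sqrt\gamma\,v_k|\le3\theta$ for all $I$.
- (c) $\sum_{k\in J_0}W_{ik}\le\varepsilon$ for all $i$.

**Lemma 3:** *With probability at least $1-2/\ell$, every $x$ within $\theta$ of $\xi$ is admissible. Also, for $u\ge-1$,*

$$E\,\#\{k:e_k(\xi)\ge\gamma_k-u\}\le m^ue^{\sqrt\ell}. \tag{12}$$

**Proof:** The chi-square Chernoff bound and a union bound over $I$ give

$$\Pr\{e_k(\xi)\ge s\}\le(D+1)^{n_0}\ell^{(n_0+1)/2}e^{-(\ell-1)s}.$$

Summing over $k$, with the trivial bound when $\gamma_k\le u$, proves (12). Taking $u=-\theta^2$ shows that $e_k(\xi)\le\gamma_k+\theta^2$ for all $k$, except with probability $o(1/\ell)$. This implies (a).

Take the separated family in the proof of Lemma 2, for a site attaining $\Gamma$, and let $\gamma$ be that site's exponent. The family has at least $m^\gamma/D$ members, with correlations $O(\varepsilon)$ and with $\gamma_k\le\gamma$. Slepian's comparison with equicorrelated Gaussians [14] shows that some member has $\langle v_k,\xi\rangle\ge\sqrt\gamma-\theta^2$, except with probability $1/\ell$. Together with $e_k(\xi)\le\gamma+\theta^2$, this gives $|\Pi_{k,I}\xi-\sqrt\gamma v_k|^2\le3\theta^2$. Hence (b) holds.

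The function $H_i(x)=\big(\sum_kW_{ik}(|c_{0,k}|-\theta/2)_+^2\big)^{1/2}$ is $\varepsilon$-Lipschitz. Since $\sum_kW_{ik}\le D$, we have $E\{H_i(\xi)^2\}\le Dm^{-\theta^2/4}\le\varepsilon^2$. Except with probability $2m^{-8}$, all $H_i$ are therefore at most $5\varepsilon$ within distance $\theta$ of $\xi$. The sum in (c) is then at most $100\varepsilon^2/\theta^2\le\varepsilon$. ∎

### A.4 Decomposition into Clusters

Let $x$ be admissible. By (a) and $\|A\|\le1$, a ball of radius $3R$ contains at most $2\theta^{-2}<n_0$ sites of $J_0$.

Join two sites of $J_0$ if their distance is at most $2T+3$. The resulting components $I$ are the *clusters*. The *region* $S$ of a cluster is its $(T+1)$-neighborhood. Different regions are disjoint and nonadjacent, and $S\subset N_k$ for every $k\in I$.

Set $\rho=\Gamma^2/6000$, $Q=12/\rho$, $b=\sqrt{\rho/32}$, and $\mu_0=1$. For each cluster, let $y_0$ be the projection of $x$ onto the span of $\{a_j:j\in I\}$. Then $|y_0|^2\le\gamma_k+3\theta\le2$ for $k\in I$. Define recursively

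$$\tau_t=\theta Q^{-t}\mu_t,\qquad J_t=\{j:|c_{t,j}|>\tau_t\},\qquad y_{t+1}=F_{S\cap J_t}(x_t).$$

Here $\mu_{t+1}$ is the least integer power of two that bounds $|y_{t+1}|$ for all clusters.

An admissible $x$ is *$t$-regular* if, for $1\le s\le t$:

- (R1) $\mu_s\ge\rho\mu_{s-1}^3$.
- (R2) $J_s$ lies within distance $s$ of $J_0$, and $|c_{s,j}-\langle a_j,y_s\rangle|\le\tau_s/2$ for every cluster and every $j\in S$.

*Regular* means $T$-regular.

We record consequences of $t$-regularity for $0\le s\le t$. Write $S_0=I$ and $S_s=S$ for $s\ge1$. On $S\cap J_s$ we have $|c_{s,j}|\le2|\langle a_j,y_s\rangle|$, with $c_{0,j}=\langle a_j,y_0\rangle$ at time zero. On the rest of $S_s$ we have $|\langle a_j,y_s\rangle|\le3\tau_s/2$. Termwise comparison gives

$$\sum_{j\in S\cap J_s}c_{s,j}^2\le4\min(|y_s|,\mu_s)^2,\qquad\|c_s\|_\infty\le2\mu_s,\qquad|y_{s+1}|\le8|y_s|^3, \tag{13}$$

$$|y_{s+1}-F_{S_s}(y_s)|\le4\tau_s\mu_s^2,\qquad\|B_{S\cap J_s}(x_s)-B_{S_s}(y_s)\|\le2\tau_s\mu_s. \tag{14}$$

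Both differences in (14) vanish when $s=0$.

Put $r_s=|y_s|/\mu_s$ and $q_s=q_{S_s}(y_s)$. A cluster is *leading* at time $s$ if $r_s\ge b$. Since $r_{s+1}\le r_s^3/(4b^2)$,

$$r_s<b\quad\Longrightarrow\quad r_{s'}\le\min\big(r_s,\,2^{-3^{s'-s}}\big)\quad(s\le s'\le t). \tag{15}$$

Consequently, if $r_t\ge u$ with $\sqrt\theta\le u\le b$, then $r_s\ge u$ at all earlier times. Summing the errors (14) in the monotonicity (9) gives

$$q_s\ge q_0-C\theta/u\qquad(s\le t). \tag{16}$$

Finally, for every site $i$,

$$\sum_{j\notin J_s\ \text{or}\ j\not\sim i}P_{ij}^2c_{s,j}^4\le\tau_s^4+16\varepsilon\mu_s^4\le4\tau_s^4. \tag{17}$$

Indeed, by (13) and (R2), the sites $j\not\sim i$ of one set $S\cap J_s$ contribute at most $16\mu_s^4\sum_{k\in I}W_{ik}$. Now apply (c).

**Lemma 4:** *With probability at least $1-3/\ell$, every $x$ within $\theta$ of $\xi$ is regular. For regular $x$ and $1\le t\le T$, the maximum $\nu_t$ of $\nu_S(y_t)$ over clusters satisfies*

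$$\nu_t\ge(\sqrt\Gamma-C\theta)^{3^t},\qquad\nu_t\ge c\mu_t,\qquad\|c_t\|_\infty\ge c\mu_t. \tag{18}$$

**Proof:** *First iteration.* Take $k$ from (b). Let $I^*$ be the union of the clusters meeting $N_k$, and put $h=\Pi_{k,I^*}x$. For $j\in N_k\setminus I^*$, (b) gives $|\langle a_j,\sqrt\gamma v_k\rangle|\le4\theta$. Thus $f_{I^*}(\sqrt\gamma v_k)\ge\gamma^2\lambda_k-16\theta^2$, and $f_{I^*}(h)/|h|^2\ge\Gamma-C\theta$. By (11) and (9), $\nu_1\ge(\Gamma-C\theta)^{3/2}$. This also gives (R1) at time one.

*Growth.* Suppose that $x$ is $t$-regular, $t\ge1$, and $\nu_t\ge(\sqrt\Gamma/2)^{3^t}$. Consider the cluster with largest $|y_t|$. Iterating $3|y_{s+1}|\le(3|y_s|)^3$ shows that it has $3|y_1|\ge\Gamma^{3/2}/8$. Since $|y_1|\le3q_0^3$, (16) gives $q_t\ge\sqrt\Gamma/5$.

Hence $\nu_t\ge\Gamma\mu_t/50$. By (9) and (14), this cluster has $|y_{t+1}|\ge\rho\mu_t^3$, which is (R1) at time $t+1$. The same inequalities give

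$$\nu_{t+1}\ge\nu_t^3-12\theta\mu_t^3\ge(1-C\theta)\nu_t^3.$$

Iteration proves the first bound in (18) and maintains the induction hypothesis. The last bound follows from (R2) and $\max_{j\in S}|\langle a_j,y\rangle|\ge\nu_S(y)$.

*Decoupling.* Fix $0\le t<T$ and values of $\mu_1,\dots,\mu_t$. Let $\Omega$ be the symmetric set of $t$-regular points with these values. By (13) and (R1), the map $x\mapsto x_t$ is $Q^t\mu_t$-Lipschitz on $\Omega$.

Let $\phi_t(u)$ be the cube of $u$ after clipping $u$ to $[-\tau_t,\tau_t]$. Consider the odd function

$$Y_i(x)=\sum_{j\sim i}P_{ij}\phi_t(c_{t,j})+\sum_{j\not\sim i}P_{ij}c_{t,j}^3.$$

The inequality $|u^3-v^3|\le\frac32(u^2+v^2)|u-v|$, together with (17) and Cauchy–Schwarz, shows that $Y_i$ is $9\tau_t^2Q^t\mu_t$-Lipschitz on $\Omega$. Lemma 1 gives $|Y_i|\le36\theta^2Q^{-t}\mu_t^3$ at all points of $\Omega$ near $\xi$.

If $i$ has no neighbor in $J_t$, then $c_{t+1,i}=Y_i$. If $i\in S$, all its neighbors in $J_t$ lie in $S$, and

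$$|c_{t+1,i}-\langle a_i,y_{t+1}\rangle|\le|Y_i|+2\tau_t^2\mu_t+8\varepsilon\mu_t^3\le40\theta^2Q^{-t}\mu_t^3\le\tau_{t+1}/2.$$

This proves (R2) at time $t+1$. Each $\mu_{s+1}/\mu_s^3$ is a power of two in $[\rho,64]$, so there are only $\ell^{O(1)}$ choices of $\Omega$. A union bound completes the proof. ∎

### A.5 Structure of the Leading Clusters

**Lemma 5:** *Let $x$ be regular and let a cluster be leading at time $s\ge1$. Put $\eta=\theta+3^{-s}$. For each $k\in I$, the numbers $q_0^4$, $\lambda(S)$, $\lambda_k$, and $\Gamma/|y_0|^2$ agree to within $C\eta$, and $|y_0|^2\ge\gamma_k-C\eta$.*

**Proof:** Write $\lambda=\lambda(S)$. By (9), $b\rho\le|y_1|\le q_0^3\lambda^{1/4}|y_0|^3$. Thus $q_0$, $\lambda$, and $|y_0|$ are at least $c$.

Before time $s$, (9) and (14) give $|y_{u+1}|\le(1+C\theta)\lambda|y_u|^3$. Iterate this and compare with $|y_s|\ge b\nu_s$ and (18). The result is $\sqrt\lambda|y_1|\ge\Gamma^{3/2}-C\eta$. Therefore

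$$\Gamma-C\eta\le q_0^2\sqrt\lambda\,|y_0|^2\le\lambda|y_0|^2\le\lambda_k|y_0|^2\le\lambda_k(\gamma_k+3\theta)\le\Gamma+3\theta,$$

which proves all the assertions. ∎

Call a cluster *strong* if it is leading at time $s_1=\lceil\log_3\theta^{-1/2}\rceil$, and *weak* otherwise. If $3^t\ge1/\theta$, then (15) gives $r_{t-1},r_t\le\varepsilon$ for weak clusters. In particular, their regions miss $J_t$.

Let $b'=b\rho/4$, and call $k$ an *anchor* if $|c_{0,k}|\ge b'$. By (a), a ball of radius $3R$ contains at most $C$ anchors. Every strong cluster has a site with $|c_{0,k}|\ge2b'$, because $b\rho\le|y_1|\le2\max_{k\in I}|c_{0,k}|$.

For a strong cluster, Lemma 5 and (10) show that the directions of $y_0$ and $y_1$ differ by $O(\theta^{1/4})$. An anchor $k\notin I$ has $\langle a_k,y_1\rangle=O(\varepsilon)$, and hence $\langle a_k,y_0\rangle=O(\theta^{1/4})$. This yields the following property.

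**Exclusion.** *If $k$ is an anchor and $N_k$ meets the region of a strong cluster $I$, then $k\in I$.*

Otherwise, for $i\in I$, the set $I\cup\{k\}\subset N(i,3R)$ would give

$$e_i(x)\ge|y_0|^2+(c_{0,k}-\langle a_k,y_0\rangle)^2\ge\gamma_i+b'^2-o(1),$$

contrary to (a).

Let $\partial_k$ denote differentiation with respect to $x$ in the direction $a_k$. For an anchor, put $\beta_k=c_{0,k}/|y_0|^2$, using its own cluster. Then $c\le|\beta_k|\le C$.

**Lemma 6:** *If $x$ is regular, $k$ is an anchor, $3^t\ge1/\theta$, and $t\le T$, then for every site $j$,*

$$\partial_kc_{t,j}=3^t\big(\beta_k\mathbf 1_{N_k}(j)\,c_{t,j}+O(\delta\mu_t)\big). \tag{19}$$

**Proof:** By (13), $|\partial_kx_s|\le Q^s\mu_s$. Fix any cluster and put

$$M_s=B_{S\cap J_s}(x_s),\qquad u_0=a_k,\qquad u_{s+1}=3M_s\partial_kx_s.$$

By (17), $\langle a_i,\partial_kx_s-u_s\rangle=O(\theta^2\mu_s)$ for $i\in S$. Likewise $\langle a_i,\partial_kx_s\rangle=O(\theta^2\mu_s)$ for $s\ge1$ and $i$ outside all regions. It follows from (13) that $u_{s+1}=3M_su_s+O(\theta^2\mu_s^3)$.

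Let $\beta=\beta_k$ if $k\in I$, and $\beta=0$ otherwise. By (14), the deviation $\Delta_s=3^{-s}u_s-\beta y_s$ satisfies

$$\Delta_{s+1}=M_s\Delta_s+O(\theta\mu_s^3),\qquad|\Delta_0|\le C.$$

The factor $\|M_s\|\mu_s/\mu_{s+1}$ is at most $4r_s^2/\rho$. This is always at most $Q$, and is at most $1/8$ when the cluster is not leading. For a weak cluster, $r_{t-1}\le\varepsilon$ therefore gives $|\Delta_t|\le C\theta\mu_t$.

For a strong cluster, let $s\in[s_1,t]$ be its last leading time, and let $w=y_0/|y_0|$. By Lemma 5 and (16), $q_v^4\ge\lambda(S)-C\sqrt\theta$ for $v\le s$. By (10) and (14), the directions of these $y_v$ stay within $CT\theta^{1/4}$ of $w$, and

$$|y_{v+1}|=\big(\lambda(S)+O(\theta^{1/4})\big)|y_v|^3\qquad(v<s).$$

The same inequalities show that $M_v|y_v|/|y_{v+1}|$ is within $CT\theta^{1/4}$ of a symmetric matrix that fixes $w$ and has norm at most $1/2$ on $w^\perp$.

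Now $\langle w,\Delta_0\rangle$ is zero if $k\in I$, and is $O(\theta^{1/4})$ otherwise. Hence

$$|\Delta_s|/|y_s|\le C\big(2^{-s}+T^2\theta^{1/4}\big)\le C\delta.$$

At most one later step is not contracting, so $|\Delta_t|\le C\delta\mu_t$.

This proves (19) with the region of $k$'s cluster in place of $N_k$. By exclusion, the other sites of $N_k$ have $|c_{t,j}|\le\tau_t$, so (19) follows. ∎

### A.6 Counting Clusters and Removing the Background

Let $\mathcal G$ be the set of $x$ such that every point within $\theta/2$ of $x$ is regular. Let $L_s$ count the clusters that are leading at time $s$.

**Lemma 7:** *For $0\le s\le T$, $E\{L_s\mathbf 1_{\mathcal G}\}\le C\exp(C\ell3^{-s})$.*

**Proof:** The case $s=0$ is trivial. Let $C_0$ be a large constant. If $3^s\le C_0/\theta$, the claim follows from Lemma 5 and (12).

Otherwise, define

$$X_k=\max_{j\notin N_k}|c_{s,j}|\Big/\max_{j\in N_k}|c_{s,j}|.$$

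A leading cluster has $q_s\ge c$, so it has an anchor $k$ with $X_k\le C'$ for a constant $C'$. By symmetry, it suffices to count those with $c_{0,k}>0$.

Move such an $x\in\mathcal G$ in the direction $a_k$. The site $k$ remains an anchor. By (19), $\log X_k$ decreases at rate at least $c3^s$ while $1/4\le X_k\le2C'$. Thus, for a fixed $h=C3^{-s}$, the point $x+ha_k$ belongs to

$$\mathcal V_k=\{x\text{ regular}:\ k\text{ is an anchor and }X_k\le1/2\}.$$

Here $h\le\theta/2$ by the choice of $C_0$. The translation decreases the Gaussian density by a factor of at most $e^{4\ell h}$. Therefore

$$E\{L_s\mathbf 1_{\mathcal G}\}\le2e^{4\ell h}\sum_k\Pr\{\xi\in\mathcal V_k\}.$$

A point lies in at most $C$ of the sets $\mathcal V_k$, because the corresponding anchors are all within distance $R$ of a site maximizing $|c_{s,j}|$. ∎

From now on, $t\le T$ and $3^t\ge C_1\ell$, where $C_1$ is sufficiently large. Sums without an index run over clusters. Put $\sigma=\sum r_t$ and $\bar p=|y_t|^2/\sum|y_t|^2$.

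**Lemma 8:** *We have $E\{\sigma\mathbf 1_{\mathcal G}\}\le C$. With probability $1-O(\theta^{1/4})$,*

$$f(w_t)=\sum q_t^4\,\bar p^{\,2}+O(\theta^{1/4}). \tag{20}$$

**Proof:** By (15),

$$\sigma\le L_t+\sum_{s<t}L_s2^{-3^{t-s-1}}+m2^{-3^t}.$$

Since $\ell3^{-s}\le3^{t-s}/C_1$, Lemma 7 gives the first claim.

Let $L'_s$ count the regions meeting $J_s$. Their clusters have $r_s\ge\ell^{-C}$. By (15), they were leading $v$ steps earlier, for a fixed $v$ with $3^v=O(\log\ell)$. Using Lemma 7, or $L'_s\le m$ if $s<v$, we obtain

$$E\{L'_s\mathbf 1_{\mathcal G}\}\le C\exp(C\ell3^{-s}\log\ell)\le C\theta^{-3^{t-s}/18}. \tag{21}$$

Define the background left at time $s$, and its subsequent free evolution, by

$$\zeta^s_{s+1}=\sum_j\phi_s(c_{s,j})a_j,\qquad\zeta^s_{u+1}=F(\zeta^s_u)\quad(u>s).$$

On each symmetric set $\Omega$ used at time $s$ in Lemma 4, $\zeta^s_{s+1}$ is odd and $\Lambda_s$-Lipschitz, where $\Lambda_s=3\theta^2Q^{-s}\mu_s^3$.

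If an odd map $\zeta$ is $\Lambda$-Lipschitz, Lemma 1 bounds $\|A\zeta\|_\infty$ by $4\Lambda$. On the symmetric subset where this bound holds, $F(\zeta)$ is $48\Lambda^3$-Lipschitz. Repeating this argument and using (R1) shows that, outside an event of probability $o(1/\ell)$, a regular $\xi$ satisfies

$$\|A\zeta^s_u\|_\infty\le(7\Lambda_s)^{3^{u-s-1}}\le(\rho\theta)^{3^{u-s-1}}\mu_u\qquad(s<u\le T). \tag{22}$$

In particular $\|A\zeta^s_{s+1}\|_\infty\le\tau_{s+1}$, so clipping at time $s+1$ does not affect this vector. Thus

$$|\zeta^{s+1}_{s+2}-\zeta^s_{s+2}|\le3\tau_{s+1}^2|x_{s+1}-\zeta^s_{s+1}|\le24\tau_{s+1}^2\mu_s^3L'_s\le\theta L'_s\mu_{s+2}.$$

By (22), the step from $u$ to $u+1$ multiplies $|\zeta_u^{s+1}-\zeta_u^s|/\mu_u$ by at most $\theta^{2\cdot3^{u-s-2}}$. Hence

$$|\zeta^{s+1}_t-\zeta^s_t|\le\theta^{3^{t-s-2}}L'_s\mu_t\qquad(s\le t-2).$$

Also, by (22) and (13),

$$|\zeta^0_t|\le\sqrt m\,\theta^{3^{t-1}}\mu_t\le\theta\mu_t,\qquad\Big|x_t-\zeta^{t-1}_t-\sum y_t\Big|\le\theta L'_{t-1}\mu_t.$$

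Telescope over $s$ and apply (21). On the event that $\xi\in\mathcal G$ and (22) holds, the expectation of $|x_t-\sum y_t|/\mu_t$ is $O(\sqrt\theta)$. By Markov's inequality, with probability $1-O(\theta^{1/4})$,

$$\Big|x_t-\sum y_t\Big|\le\theta^{1/4}\mu_t,\qquad L'_{t-1}\le1/\theta.$$

At most $L'_{t-1}$ of the vectors $y_t$ are nonzero. Different ones have inner product $O(\varepsilon\mu_t^2)$, and $\langle a_j,y_t\rangle=O(\varepsilon\mu_t)$ for $j\notin S$. Thus $|\sum y_t|^2=\sum|y_t|^2+O(\theta\mu_t^2)$ and $f(\sum y_t)=\sum f_S(y_t)+O(\theta\mu_t^4)$. Since the largest $|y_t|$ exceeds $\mu_t/2$, (20) follows. ∎

### A.7 Integration by Parts

Clusters depend discontinuously on $x$, so we first construct locally Lipschitz versions of their power fractions.

Let $\psi$ be the even function that is zero on $[0,b']$, one on $[2b',\infty)$, and linear in between. Define

$$\pi_k=\frac{\psi(c_{0,k})}{\max\big(1,\sum_{j\in N_k}\psi(c_{0,j})\big)},\qquad V_k=\Big(\sum_{j\in N_k}\big(|c_{t,j}|-\delta\|c_t\|_\infty\big)_+^4\Big)^{1/2},\qquad p_k=\frac{V_k}{\sum_i\pi_iV_i}.$$

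At a regular point, define $V$ for each cluster in the same way, with $S$ in place of $N_k$. Put $p=V/\sum V$. By (18), $\sum V\ge c\mu_t^2$, and only strong clusters contribute.

By exclusion, each anchor of a strong cluster has $V_k=V$ and $p_k=p$, and these anchors satisfy $\sum_{k\in I}\pi_k=1$. For all other anchors, $V_k$ vanishes near the point.

On $S$, (R2) shows that $(|c_{t,j}|-\delta\|c_t\|_\infty)_+$ differs from $|\langle a_j,y_t\rangle|$ by at most $\min(|\langle a_j,y_t\rangle|,4\delta\mu_t)$. The $\ell^4$ norm of this error is $O(\sqrt{\delta r_t}\,\mu_t)$. Hence

$$V=q_t^2|y_t|^2+O(\sqrt\delta\,r_t\mu_t^2). \tag{23}$$

At most $Cr_t^2/\delta^2$ sites of $S$ reach the threshold. Applying (19) to these sites, and to the threshold itself, gives

$$\partial_kV_i=3^t\big(2\beta_k\mathbf 1_I(k)V+O(\sqrt\delta\,r_t\mu_t^2)\big)$$

almost everywhere, for anchors $k$ and anchors $i$ of a strong cluster $I$. The derivatives $\partial_k\pi_i$ are $O(1)$ and vanish unless $i$ is an anchor. The quotient rule and $\beta_k/c_{0,k}=|y_0|^{-2}$ now give

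$$\sum_k\frac{\pi_k}{c_{0,k}}\,\partial_kp_k=3^t\Big(2\sum\frac{p(1-p)}{|y_0|^2}+O(\sqrt\delta\,\sigma)\Big). \tag{24}$$

Let $\mathcal G'$ be the set of points whose $\theta$-neighborhood is regular, and put

$$\chi(x)=\big(1-2\operatorname{dist}(x,\mathcal G')/\theta\big)_+.$$

Then $\chi\le\mathbf 1_{\mathcal G}$, and $E\{\chi\}=1-O(1/\ell)$ by Lemma 4. The function $\Phi_k=\chi\pi_kp_k/c_{0,k}$, taken to be zero where $\chi\pi_k=0$, is locally Lipschitz. Both it and $\partial_k\Phi_k$ are bounded. Gaussian integration by parts yields

$$\sum_kE\{\partial_k\Phi_k\}=2\ell\sum_kE\{c_{0,k}\Phi_k\}=2\ell E\{\chi\}.$$

The terms in which the derivative falls on $\chi\pi_k/c_{0,k}$ total $O(1/\theta)$, since the sum of $p_k$ over anchors is bounded. Write $\bar\lambda=\Gamma/|y_0|^2$ for strong clusters, and $\bar\lambda=K_*$ for weak ones. By (24) and Lemmas 2 and 8,

$$E\Big\{\chi\sum\bar\lambda\,p(1-p)\Big\}=3^{-t}G+O(\sqrt\delta). \tag{25}$$

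This is the general form of (3).

It remains to identify $\bar\lambda$. For a strong cluster and $k\in I$, Lemma 5 gives $\bar\lambda=\lambda_k+O(\sqrt\theta)$ and $\gamma_k\lambda_k\ge\Gamma-C\sqrt\theta$. The integer $n$ supplied by Lemma 2 therefore satisfies

$$K_n\log n\ge G-C\ell^{0.95},\qquad\lambda_k-C\theta\le K_n\le G/\log n\le\lambda_k+C\sqrt\theta.$$

Hence $\operatorname{dist}(\bar\lambda,\mathcal K)=O(\sqrt\theta)$ for every cluster.

A cluster with $r_t\ge\sqrt\theta$ is strong, and Lemma 5 and (16) give it $q_t^4=\bar\lambda+O(\sqrt\theta)$. The remaining clusters satisfy $\sum r_t^2\le\sqrt\theta\,\sigma$. Thus (23) and (20) become

$$V=\sqrt{\bar\lambda}\,|y_t|^2+O(\sqrt\delta\,r_t\mu_t^2),\qquad f(w_t)=\sum\bar\lambda\,\bar p^{\,2}+O(\sqrt\delta\,\sigma), \tag{26}$$

outside an event of probability $O(\theta^{1/4})$.

Since $\bar\lambda=K_*+O(\omega+\sqrt\theta)$, the first relation gives $\sum|p-\bar p|\le C(\omega+\sqrt\delta\,\sigma)$. The second then gives

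$$f(w_t)=K_*-\sum\bar\lambda\,p(1-p)+O(\omega+\sqrt\delta\,\sigma).$$

Multiply by $\chi$ and take expectations. Using (25), $E\{\chi\sigma\}\le C$, and $\sqrt\delta=\ell^{-1/100}$ proves (6).

For (7), consider the cluster with largest $p$. It satisfies $1-p\le\sum p(1-p)$. Since $c\le\bar\lambda\le C$ for all clusters, (26) shows that it also satisfies $1-\bar p\le C(1-p)+C\sqrt\delta\,\sigma$. Therefore

$$\operatorname{dist}(f(w_t),\mathcal K)\le C\sum\bar\lambda\,p(1-p)+C\sqrt\delta\,\sigma$$

outside the same exceptional event, and (25) proves (7). ∎
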